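# Lower bounds on the number of basis matrices for time-varying, spatially stationary correlation structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic spatial association can be modeled by writing the inverse correlation matrix as a combination of a few fixed basis matrices with varying coefficients. We determine limits to this representation for large, irregular or incomplete clusters. We consider structures that are stationary on $\mathbb Z^d$, are continuous in time uniformly over spatial lags, and reduce to independence at some but not all times. These obey a dichotomy. Either the structure is white noise plus finitely many harmonics of fixed frequency, and a basis of bounded size exists for every arrangement of sites, or for every $m$ some arrangement of at most $m$ sites needs $\lfloor\sqrt m\rfloor$ matrices. The order $\sqrt m$ is attained when $d\ge2$. If the correlations tend to zero with distance, the worst arrangement needs more than $m/2$ matrices. Two further results concern summable correlations. For $d\ge2$ and positive spectral densities, a bounded basis on complete balls forces a form of separability. When sites of a large cube are missing at random and correlation sets in smoothly with nonzero slope, the best error with $K$ matrices within time $\tau$ of the onset has exact order $\tau^K$.

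*Keywords:* Basis matrices; Inverse correlation matrix; Missing data; Separability; Varying-coefficient model

*AMS subject classification:* 62H20, 62M30

## 1. Introduction

Associations among brain regions and other spatial units often change over time, and a model for them must be flexible while keeping few parameters. One economical device, studied by Anderson [1] and brought to estimating equations by Qu et al. [11], writes an inverse covariance or correlation matrix as a linear combination of fixed basis matrices. Zheng et al. [16] let the coefficients vary with time, estimate them by penalized splines, and identify the null regions on which they vanish.

Our question is how far that theory can be extended. Both theorems of [16] concern balanced data on a fixed number of sites, and both assume, in condition (C4), that a finite basis represents the inverse exactly. The authors caution that this may fail for large clusters, and they leave diverging cluster size open. The standard supporting examples are the exchangeable structure, which needs two matrices, and AR(1) on consecutive sites, which needs three. Spatial sites, however, are seldom consecutive points of a line.

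The closest methodological work includes Zhou and Qu [17] and Wang et al. [15], who select among given basis matrices, and Hu et al. [7], who build them from eigenvectors. On the structural side, Seely [14] and Jensen [8] relate models that are linear in both the covariance and its inverse to Jordan algebras, at a fixed matrix size. Boundary effects in lattice models are well known [3,5], as is the convenience of separable processes [10]. We know of no earlier lower bound on the number of basis matrices that holds for all choices of basis over a general class of time-varying structures.

We obtain such bounds for spatially stationary structures that pass continuously through independence, as each correlated block in the first simulation study of [16] does. Under continuity uniform in the lag, we classify the structures whose basis size stays bounded over all site arrangements, and show that no growth rate lies strictly between bounded and $\sqrt m$. Under summability and regularity conditions, we also rule out approximate representations of fixed size on randomly thinned cubes, and on complete balls unless the structure is separable. The main tool is Rosenlicht's theorem on units [12], which the passage through independence turns into a finiteness statement.

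Section 2 defines the quantities to be bounded. Section 3 states the results, and Section 4 gives examples showing their sharpness. Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Background

For $t\in[0,1]$, let $\rho_t$ be a real stationary correlation function on $\mathbb Z^d$. A cluster is a nonempty finite set $S\subset\mathbb Z^d$, with correlation matrix
$$\mathbf R_S(t)=\{\rho_t(x-y)\}_{x,y\in S}.$$
Generalized estimating equations [9] weight the standardized residuals of this cluster by $\mathbf R_S^{-1}(t)$. After relabeling the groups of basis matrices, condition (C4) of [16] reads
$$\mathbf R_S^{-1}(t)=\sum_{k=1}^K\alpha_k(t)\mathbf M_k,\qquad t\in[0,1].\tag{1}$$
The estimator of [16] has the same form, with splines as coefficients.

We allow arbitrary real matrices $\mathbf M_k$, chosen with knowledge of $S$ and of the true structure, and we count the identity if it is used. The only requirement is that the matrices do not depend on $t$. Our lower bounds therefore cover zero–one bases and data-driven bases that are fixed in time.

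### 2.2. Counting basis matrices

Let $U_S$ be the span of the entries of $\mathbf R_S^{-1}$, regarded as functions of $t$. Since row rank equals column rank, the smallest $K$ in (1) is
$$b(S)=\dim\operatorname{span}\{\mathbf R_S^{-1}(t):t\in[0,1]\}=\dim U_S .$$
Define
$$b_m=\max_{|S|\le m}b(S),\qquad u_m=\dim\sum_{|S|\le m}U_S .$$
Thus $b_m$ is the basis size needed for balanced data on the least favorable arrangement of at most $m$ sites. The quantity $u_m$ concerns unbalanced data. It is the number of coefficient functions needed when all such clusters share them, even if each cluster has its own basis matrices.

To measure approximate representations after a time $e$, put
$$\Delta_K^2(S,\tau)=\inf\frac1{\tau|S|}\int_e^{e+\tau}\Big\|\mathbf R_S^{-1}(t)-\sum_{k=1}^K\alpha_k(t)\mathbf M_k\Big\|_F^2\,dt,$$
where the infimum is over all matrices and measurable coefficients.

## 3. Asymptotic properties

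Write $\delta_0(h)=\mathbf 1(h=0)$. We use the following conditions.

(A1) Every $\mathbf R_S(t)$ is positive definite, and $t\mapsto\rho_t(h)$ is continuous for each $h$.

(A2) There is a time $e$ with $\rho_e=\delta_0$, and $\rho_t\ne\delta_0$ for some $t$.

(A3) The map $t\mapsto\rho_t$ is continuous in the supremum norm over lags.

(A4) The map $t\mapsto\rho_t$ is continuous into $\ell^1(\mathbb Z^d)$, and $f_t(\omega)=\sum_h\rho_t(h)\exp(ih\cdot\omega)$ is positive for all $t$ and $\omega$.

(A5) On some interval $[e,e+\tau_0]$ with $\tau_0>0$, the map $t\mapsto\rho_t\in\ell^1(\mathbb Z^d)$ is $K$ times continuously differentiable, and its right derivative at $e$ is nonzero.

Condition (A2) asks for a null region, which may be a single point. Condition (A3) holds whenever the time derivatives are bounded uniformly over lags. Condition (A4) is a short-range condition, and (A5) is a one-sided counterpart of (C5) and (C6) in [16].

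**Theorem 1.** *Assume (A1)–(A2), and let $m\ge2$.*

*(i) We have $u_m\ge m+1$.*

*(ii) If $L^{-d}\sum_{|h|\le L}\rho_t(h)^2\to0$ as $L\to\infty$ for each $t$, then*
$$b_m\ge\Big\lfloor\frac{1+\sqrt{8m+1}}2\Big\rfloor .$$

*(iii) If $\rho_t(h)\to0$ as $|h|\to\infty$ for each $t$, then $b_m\ge\lfloor(m+3)/2\rfloor$.*

Section 4 shows that (i) is attained for every $m\ge2$, that (ii) is attained for every $m\ge2$ when $d\ge2$, and that (iii) is sharp within a factor of two. The next theorem needs no decay.

**Theorem 2.** *Under (A1)–(A3), exactly one of the following holds.*

*(a) There are frequencies $\omega_1,\dots,\omega_q$, not depending on time, such that for all $t$ and $h$,*
$$\rho_t(h)=\sigma_t\delta_0(h)+\sum_{l=1}^q w_l(t)\cos(\omega_l\cdot h).$$
*In this case $b_m\le1+q(2q+1)$ for every $m$.*

*(b) For every $m$, $b_m\ge\lfloor\sqrt m\rfloor$.*

The exchangeable structure is the case $q=1$, $\omega_1=0$. It is the only member of class (a) whose correlations converge as $|h|\to\infty$.

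These two theorems concern least favorable arrangements. The next two concern natural ones, and they allow (1) to hold only approximately. Let $D_L=\{x\in\mathbb Z^d:|x|\le L\}$, where $|\cdot|$ is the Euclidean norm.

**Theorem 3.** *Let $d\ge2$ and assume (A1), (A2) and (A4). Suppose that, for a fixed $K$ and radii $L_n\to\infty$, there are combinations of $K$ basis matrices whose difference from $\mathbf R_{D_{L_n}}^{-1}(t)$ tends to zero in operator norm at each $t$. The matrices and coefficients may depend on $n$. Then there are lattice vectors $h_1,\dots,h_q$, not depending on time, and positive functions $f_{l,t}$ of one variable such that*
$$f_t(\omega)=\prod_{l=1}^q f_{l,t}(h_l\cdot\omega).$$
*More precisely, the Fourier coefficients of all the functions $\ln f_t$ are supported on $\bigcup_l\mathbb Zh_l$.*

**Theorem 4.** *Let $K\ge1$ and assume (A1), (A2) and (A5). Form $S_L$ by retaining each site of $\{1,\dots,L\}^d$ independently with probability $p\in(0,1)$. There are $c,C,\tau_1>0$, depending on $K$, $p$ and the structure, such that for every $\tau\in(0,\tau_1]$,*
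$$\Pr\{c\tau^K\le\Delta_K(S_L,\tau)\le C\tau^K\}\to1\qquad\text{as }L\to\infty .$$

The error in Theorem 4 is a bias, so it does not shrink with the number of subjects or time points. Under its conditions, no estimator of the form (1) with fixed $K$ is consistent for the inverse correlation matrix of the observed sites. This includes AR(1) on a line, whose error with complete data is zero for $K=3$.

## 4. Examples of correlation structures

Throughout this section, $\theta:[0,1]\to[0,1)$ is continuous and nonconstant, with $\theta(e)=0$.

### 4.1. Structures attaining the bounds

We use the following fact here and in the Appendix.

**(E)** If $\mathbf R_S(t)=\mathbf I+\theta(t)\mathbf A$, then $U_S$ has as a basis the functions $1/(1+\lambda\theta)$, where $\lambda$ runs over the distinct eigenvalues of $\mathbf A$.

They span by the spectral theorem. Functions of this form with distinct $\lambda$ are linearly independent because $\theta$ takes infinitely many values. The sign of $\theta$ plays no role in (E).

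*Exchangeable.* A cluster of size $j\ge2$ gives the eigenvalues $-1$ and $j-1$, and a single site gives $0$. Hence $b_m=2$ and $u_m=m+1$ for $m\ge2$.

*Block exchangeable.* Let $d\ge2$ and $\rho_t(h)=\theta(t)\mathbf 1(h_d=0)$ for $h\ne0$. This satisfies (A1)–(A3) and the hypothesis of Theorem 1(ii). Every cluster splits into independent exchangeable blocks. If $k$ different block sizes occur, then $k(k+1)/2\le m$ and there are at most $k+1$ distinct eigenvalues. So equality holds in Theorem 1(ii), and the order $\sqrt m$ in Theorem 2 cannot be raised.

*Moving average.* Let $\theta<1/2$, and let the only nonzero correlations away from the origin be $\rho_t(\pm h_0)=\theta(t)$. Then (E) gives $b(S)\le|S|$. Equality holds for $S=\{h_0,2h_0,\dots,mh_0\}$, since a path has simple eigenvalues. Thus $b_m=m$.

### 4.2. Structures on complete balls

*Conditional autoregression.* The nearest-neighbor model [2] has $f_t\propto1/\{1-\theta(t)\phi\}$, where $\phi(\omega)=d^{-1}\sum_j\cos\omega_j$. Up to a constant, $\ln f_t=\sum_{n\ge1}\theta^n\phi^n/n$. All Fourier coefficients of this series are positive when $\theta>0$. By Theorem 3, no bounded basis exists on balls for $d\ge2$, even approximately.

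*Isotropic exponential.* The structure $\rho_t(h)=\theta(t)^{|h|}$ satisfies (A4), with positivity following from Poisson summation. For small $\theta$, the Fourier coefficients of $\ln f_t$ are given by $\sum_{n\ge1}(-1)^{n-1}(\rho_t-\delta_0)^{*n}/n$. Let $h$ be primitive, meaning that its coordinates have no common divisor. Any decomposition of $h$ into two or more nonzero lattice vectors has total length greater than $|h|$. By dominated convergence, the coefficient at $h$ is $\theta^{|h|}\{1+o(1)\}$ as $\theta\to0$. Every primitive direction therefore occurs at some time, and Theorem 3 again excludes a bounded basis for $d\ge2$.

*Separable autoregression.* For $d=2$, the process of [10] with $\rho_t(h)=\theta(t)^{|h_1|+|h_2|}$ has $b(D_L)\le5$. Indeed, the rows of $D_L$ are nested intervals that shrink away from the central row. Each noncentral row equals $\theta$ times the adjacent part of the row nearer the center, plus $(1-\theta^2)^{1/2}$ times an independent AR(1) vector. An AR(1) inverse multiplied by $1-\theta^2$ is quadratic in $\theta$. Hence $(1-\theta^2)^2\mathbf R_{D_L}^{-1}$ is a polynomial in $\theta$ of degree at most four.

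## 5. Discussion

Among the stationary structures covered by Theorem 2, only exchangeable and harmonic components allow a bounded basis on arbitrary sites. The small basis of AR(1) depends on complete, regularly spaced data.

Our results limit the linear representation (1). They do not contradict the fixed-cluster theorems of [16]. Nor do they prevent one from estimating $\mathbf R(t)$ by other means and inverting its submatrices, or from recomputing eigenvector bases at each time.

Several questions remain open. We have not classified the structures with bounded bases on complete intervals or rectangles, and Theorem 3 gives only a necessary condition. We also do not know the best constants in Theorems 1(iii) and 2(b), or whether the order $\sqrt m$ occurs for $d=1$.

## Appendix

### A.1. Notation and lemmas

We repeatedly use the fact that linear independence of finitely many vectors survives small perturbations.

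Rosenlicht's theorem [12] states the following. For an irreducible complex affine variety $X$, the group of units of $\mathbb C[X]$ modulo nonzero constants is finitely generated.

**Lemma 1.** *Let $V$ be a finite-dimensional complex space of continuous functions on $[0,1]$. Only finitely many nowhere-zero functions $g$ satisfy $g\in V$, $1/g\in V$ and $g(e)=1$.*

**Proof.** Let $v_1,\dots,v_K$ be a basis of $V$. Let $X\subset\mathbb C^K$ be the Zariski closure of the curve $(v_1(t),\dots,v_K(t))$, with irreducible components $X_1,\dots,X_l$. The functions $g$ and $1/g$ are given by linear forms whose product is one on the curve, hence on $X$. So $g$ determines a unit of each $\mathbb C[X_j]$. Modulo constants, there are only countably many possible $l$-tuples of units.

If $g$ and $\tilde g$ give the same tuple, then $g/\tilde g$ takes at most $l$ values. It is continuous and equals one at $e$, so $g=\tilde g$. Thus
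$$\{(g,g')\in V^2:gg'=1,\ g(e)=1\}$$
is countable. It is also a complex algebraic set, so it is finite. □

**Lemma 2.** *Assume (A1)–(A2) and $u_2<\infty$. Then the functions $t\mapsto\rho_t(h)$, $h\ne0$, form a finite set $\mathcal C$. Moreover, there are a nonconstant $\theta\in\mathcal C$ and clusters $S_1,S_2,\dots$ with $\mathbf R_{S_j}=\mathbf I+\theta\mathbf A_j$. Here $\mathbf A_j$ is the adjacency matrix of the $j$-vertex member of one of three families: paths, complete graphs or stars. If $\rho_\cdot(h)\equiv0$ for all but finitely many $h$, paths can be used.*

**Proof.** For $\theta=\rho_\cdot(h)$, the space $U_{\{0\}}+U_{\{0,h\}}$ contains $1$ and $1/(1\pm\theta)$. It therefore contains $g=(1+\theta)/(1-\theta)$ and $1/g$. Since $g(e)=1$ and $g$ determines $\theta$, Lemma 1 shows that $\mathcal C$ is finite. Its nonzero members are nonconstant, because they vanish at $e$.

If only finitely many lags carry a nonzero function, take a longest such lag $h$. The sets $\{h,\dots,jh\}$ give paths.

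Otherwise, infinitely many lags $x_1,x_2,\dots$ carry the same nonzero function. By Ramsey's theorem, we may assume that all differences $x_i-x_j$, $i\ne j$, carry a single function of $\mathcal C$. If it is nonzero, the sets $\{x_1,\dots,x_j\}$ give complete graphs. If it is zero, the sets $\{0,x_1,\dots,x_{j-1}\}$ give stars. □

Split the spectral measure of $\rho_t$ into its continuous and atomic parts, and write $\rho_t=c_t+a_t$ for their Fourier transforms. Both are real, even and positive semidefinite. Wiener's lemma [13] says that the mean square of the Fourier coefficients of a measure over growing cubes converges to the sum of its squared atoms. In particular, the hypothesis of Theorem 1(ii) means that $a_t=0$.

**Lemma 3.** *Fix finitely many times and clusters $S_1,\dots,S_k$, with repetitions allowed. There is a sequence of disjoint unions of translates of $S_1,\dots,S_k$ whose correlation matrices converge, at each of these times, to the matrix with $(i,j)$ block*
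$$\{c_t(x-y)\mathbf 1(i=j)+a_t(x-y)\}_{x\in S_i,\,y\in S_j}.$$

**Proof.** Fix $\eta>0$, and choose finitely many frequencies carrying all but $\eta$ of the atomic mass at each given time. Let $Y$ be the set of $z\in\mathbb Z^d$ with $|\exp(i\omega\cdot z)-1|<\eta$ at all these frequencies. By compactness of the torus, finitely many translates of $Y$ cover $\mathbb Z^d$, so $Y$ does not have density zero. For $z\in Y$,
$$\sup_h|a_t(h+z)-a_t(h)|\le3\eta .$$

By Wiener's lemma, $\{z:|c_t(h+z)|>\eta\}$ has density zero for each $h$. We can therefore choose $z_1,\dots,z_k\in Y$ successively so that the sets $S_i+z_i$ are disjoint and $|c_t|\le\eta$ at all lags between different sets. Every entry is then within $7\eta$ of the stated limit. □

### A.2. Proof of Theorem 1

In each family of Lemma 2, the largest eigenvalues of $\mathbf A_1,\mathbf A_2,\dots$ increase strictly from zero, and $-1$ is an eigenvalue of $\mathbf A_2$. Hence, when $u_2<\infty$, (E) gives
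$$\dim(U_{S_1}+\dots+U_{S_k})\ge k+1,\qquad k\ge2.\tag{2}$$
Taking $k=m$ proves (i), which is trivial if $u_2=\infty$.

Now let $a_t=0$ for all $t$. We claim that for any clusters $T_1,\dots,T_l$ with $\sum_j|T_j|\le m$,
$$b_m\ge\dim(U_{T_1}+\dots+U_{T_l}).\tag{3}$$
The right side is the dimension of the span of the matrices $\bigoplus_j\mathbf R_{T_j}^{-1}(t)$. Choose times that give a basis of this span. Lemma 3 and continuity of inversion produce a cluster whose inverses at those times remain independent. This proves (3).

Let $k$ be the largest integer with $k(k+1)/2\le m$. Part (ii) asserts that $b_m\ge k+1$. For $m=2$, a correlated pair proves both (ii) and (iii), so assume $m\ge3$.

If $u_2=\infty$, start with a single site and a correlated pair, which give dimension three. Then add pairs, each of which increases the dimension. By (3), $b_m\ge\lfloor(m+3)/2\rfloor$. This is at least $k+1$, because $k(k+1)/2\ge2k-1$. If $u_2<\infty$, (2) and (3) give $b_m\ge k+1$. This proves (ii). Note that the argument uses invertibility only for clusters of at most $m$ sites.

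Under the hypothesis of (iii), only the case $u_2<\infty$ remains. Each nonzero member of $\mathcal C$ then occurs at only finitely many lags, so Lemma 2 provides paths. A path on $m$ vertices has $m$ distinct eigenvalues, so $b_m\ge m\ge\lfloor(m+3)/2\rfloor$. □

### A.3. Proof of Theorem 2

In case (a), $\mathbf R_S(t)-\sigma_t\mathbf I$ is symmetric, and its range lies in a fixed space of dimension at most $2q$. Positive definiteness on large clusters forces $\sigma_t>0$. The range of $\mathbf R_S^{-1}(t)-\sigma_t^{-1}\mathbf I$ lies in the same space. This gives the bound in (a), and shows that (a) and (b) exclude each other.

Suppose that (b) fails. Then there is an integer $r\ge2$ with
$$b_{r^2}<r.\tag{4}$$
We deduce (a).

Lemma 3, applied to $\{h\}$ and $\{0\}$ at two times, gives $\|a_t-a_s\|_\infty\le\|\rho_t-\rho_s\|_\infty$. Thus $a_t$ and $c_t$ are continuous in the supremum norm. Put $\sigma_t=c_t(0)$, and let $J$ be the connected component containing $e$ of
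$$\{t:\ c_t=\sigma_t\delta_0,\ \sigma_t>0\}.$$

*Step 1: $\sigma_s=0$ at every boundary point $s$ of $J$ relative to $[0,1]$.* By continuity, $c_s=\sigma_s\delta_0$. Suppose that $\sigma_s>0$. On a small closed interval forming a neighborhood of $s$, the correlation functions $c_t/\sigma_t$ are smaller than $r^{-2}$ in absolute value at all nonzero lags. Their matrices on at most $r^2$ sites are therefore positive definite. These functions have no spectral atoms and equal $\delta_0$ at $s$. They are not all equal to $\delta_0$, since $s$ is a boundary point.

The proof of Theorem 1(ii), with $m=\lfloor r^2/2\rfloor$, now gives a cluster $T$ with $|T|\le r^2/2$ and $r$ times at which the inverses of $\mathbf C=\{c_t(x-y)\}_{x,y\in T}$ are independent. Lemma 3 for two copies of $T$ gives the invertible limit
$$\begin{pmatrix}\mathbf C+\mathbf A&\mathbf A\\ \mathbf A&\mathbf C+\mathbf A\end{pmatrix},\qquad \mathbf A=\{a_t(x-y)\}_{x,y\in T}.$$
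In its inverse, the diagonal block minus the off-diagonal block is $\mathbf C^{-1}$. Hence $b_{r^2}\ge r$, contrary to (4).

*Step 2: replicating sites.* For $t\in J$, put $\beta_t=a_t/\sigma_t$. Given sites $x_1,\dots,x_r$ and $\mathbf N=\operatorname{diag}(n_1,\dots,n_r)$ with real $n_i>0$, define
$$\mathbf B(t)=\{\beta_t(x_i-x_j)\},\qquad \mathbf G_{\mathbf N}(t)=\{\mathbf I+\mathbf N^{1/2}\mathbf B(t)\mathbf N^{1/2}\}^{-1}.$$
We claim that
$$\dim\operatorname{span}\{\mathbf G_{\mathbf N}(t):t\in J\}<r.\tag{5}$$

Suppose instead that $\mathbf G_{\mathbf N}(t_1),\dots,\mathbf G_{\mathbf N}(t_r)$ are independent. Since $\mathbf G_{\mathbf N}=\mathbf N^{-1/2}(\mathbf I+\mathbf N\mathbf B)^{-1}\mathbf N^{1/2}$, this is equivalent to independence of the adjugates of $\mathbf I+\mathbf N\mathbf B(t_j)$. Some $r\times r$ determinant formed from their entries is then a nonzero polynomial in $(n_1,\dots,n_r)$ of degree at most $r(r-1)$.

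Expand this polynomial in the basis $\prod_i\binom{n_i-1}{k_i}$, and take a minimal multi-index $(k_i)$ with nonzero coefficient. The polynomial does not vanish at $n_i=k_i+1$. So we may assume that the $n_i$ are positive integers with $\sum_in_i\le r^2$.

Apply Lemma 3 to $n_i$ copies of each $\{x_i\}$. The limit is $\sigma_t(\mathbf I+\mathbf E\mathbf B\mathbf E^\top)$, where $\mathbf E$ is the incidence matrix of copies to sites, so that $\mathbf E^\top\mathbf E=\mathbf N$. Compressing its inverse by the isometry $\mathbf E\mathbf N^{-1/2}$ gives $\sigma_t^{-1}\mathbf G_{\mathbf N}(t)$. Again $b_{r^2}\ge r$, and this contradiction proves (5).

*Step 3: $\mathbf B(t)$ is singular for every $t\in J$ and every choice of $r$ sites.* Suppose that $\mathbf B(t^*)$ is positive definite. Label the sites in the order $j=r,\dots,1$ as follows. Move from $t^*$ toward $e$ until the first time $s_j$ at which the submatrix on the $j$ unlabeled sites is singular. Such a time exists because $\mathbf B(e)=0$. Take a null vector $v^{(j)}$ of that submatrix, give the label $j$ to a site in its support, and normalize so that $v^{(j)}_j=1$.

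Let $X\sim\mathcal N\{0,\mathbf B(t)\}$ and $Z_i=X_i+n_i^{-1/2}\varepsilon_i$, where the $\varepsilon_i$ are standard normal and independent of each other and of $X$. Then
$$\mathbf G_{\mathbf N}(t)_{ii}=\frac1{1+n_i\operatorname{var}(X_i\mid Z_l,\ l\ne i)}\in(0,1].$$
Fix $0<\eta<3^{-r}/r!$. We choose $n_r,t_r,n_{r-1},t_{r-1},\dots$ in this order. Given $n_j$, take $t_j$ strictly between $t^*$ and $s_j$, so close to $s_j$ that at time $t_j$,
$$n_j\operatorname{var}\Big(\sum_{i\le j}v_i^{(j)}X_i\Big)\le1 .$$
Predicting $X_j$ by $-\sum_{i<j}v^{(j)}_iZ_i$ shows that $\mathbf G_{\mathbf N}(t_j)_{jj}\ge1/3$ whenever $n_1,\dots,n_{j-1}$ are all large enough.

At time $t_j$, the vector $(X_1,\dots,X_{j-1},Z_j,\dots,Z_r)$ has nonsingular covariance. For $i<j$, the conditional variance of $X_i$ given the other coordinates of this vector is therefore positive. It does not depend on $n_1,\dots,n_{j-1}$, and it bounds $\operatorname{var}(X_i\mid Z_l,\ l\ne i)$ from below. Thus $\mathbf G_{\mathbf N}(t_j)_{ii}\le\eta$ when $n_i$ is large enough.

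Choose each $n_i$ to meet all the requirements from the stages $j>i$. The matrix $\{\mathbf G_{\mathbf N}(t_j)_{ii}\}_{i,j}$ then has determinant at least $3^{-r}-r!\,\eta>0$. This contradicts (5).

*Step 4: the functions $\beta_t$, $t\in J$, span fewer than $r$ dimensions.* Otherwise there are lags $x_1,\dots,x_r$ for which the functions $t\mapsto\beta_t(x_i)$ are independent. We may take $x_1=0$, because $|\beta_t(h)|\le\beta_t(0)$ shows that $\beta_\cdot(0)\not\equiv0$. For these sites, the matrices $\mathbf B(t)$ span at least $r$ dimensions. But $\mathbf G_{\epsilon\mathbf I}(e)=\mathbf I$, and $\{\mathbf I-\mathbf G_{\epsilon\mathbf I}(t)\}/\epsilon\to\mathbf B(t)$ as $\epsilon\to0$. This contradicts (5) for small $\epsilon$.

*Conclusion.* If $J$ had a boundary point $s$, Step 1 would give $\rho_s=a_s$. By Step 3 and continuity, every $r$-site matrix of $\rho_s$ would be singular, contrary to (A1). Hence $J=[0,1]$.

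Distinct characters are linearly independent, so Step 3 shows that each spectral measure has fewer than $r$ atoms. By Step 4, finitely many of the $a_t$ span all the others. Only finitely many frequencies therefore occur, which is (a). □

### A.4. Proof of Theorem 3

Call a unit vector $\xi$ irrational if $\xi\cdot h\ne0$ for every nonzero $h\in\mathbb Z^d$, and put $H_\xi=\{h\in\mathbb Z^d:\xi\cdot h\ge0\}$.

*Step 1: half-spaces as limits of balls.* Fix an irrational $\xi$. Since $d\ge2$, the group $\xi\cdot\mathbb Z^d$ is dense in $\mathbb R$. Let $y_n$ be a lattice point nearest to $-L_n\xi$. Then $L_n-|y_n|$ is bounded, and $|y_n+h|=|y_n|-\xi\cdot h+o(1)$ for each fixed $h$. For any $\eta>0$, there is thus a finite set of $h$ from which, for every large $n$, one can be chosen with $0\le L_n-|y_n+h|\le\eta$.

Letting $\eta\to0$ slowly gives $x_n\in D_{L_n}$ with $x_n/L_n\to-\xi$ and $L_n-|x_n|\to0$. The indicators of $D_{L_n}-x_n$ then converge pointwise to that of $H_\xi$.

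By (A4), convolution by $\rho_t$ is a bounded positive operator $\mathbf R$ on $\ell^2(\mathbb Z^d)$ with bounded inverse. Let $\mathbf P_n$ be the coordinate projection onto $D_{L_n}-x_n$. The operators $\mathbf P_n\mathbf R\mathbf P_n+\mathbf I-\mathbf P_n$ converge strongly and are uniformly bounded below, so their inverses converge strongly. Consequently, for $h\in H_\xi$,
$$\mathbf R^{-1}_{D_{L_n}}(t)_{x_n+h,\,x_n}\to\mathbf R^{-1}_{H_\xi}(t)_{h,0}.$$

By hypothesis, any $K+1$ of these limit functions, for any choices of $\xi$ and $h$, are pointwise limits of $K+1$ linearly dependent functions. They are therefore dependent. So the complex span $V$ of all these functions has dimension at most $K$. Its members are continuous by (A4).

*Step 2: finitely many spectral factors.* We use the half-space factorization of Helson and Lowdenslager [6]. By the Wiener–Lévy theorem [13], the logarithm of a positive function with summable Fourier coefficients again has summable coefficients. Write $\ln f_t(\omega)=\sum_h\ell_t(h)\exp(ih\cdot\omega)$, where $\ell_t$ is real and even, and put
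$$g_\xi(t,\omega)=\exp\Big\{-\sum_{h\in H_\xi}\ell_t(h)\exp(ih\cdot\omega)\Big\}.$$
Both $H_\xi$ and its complement are closed under addition. Hence the Fourier coefficients of $g_\xi$ are supported on $H_\xi$, while those of $f_tg_\xi$ agree with $\delta_0$ on $H_\xi$. This identifies the coefficients of $g_\xi$ as $\mathbf R^{-1}_{H_\xi}(t)_{h,0}$.

A finite-dimensional function space is closed under pointwise limits. So for each $\omega$, both $g_\xi(\cdot,\omega)$ and its conjugate lie in $V$. Moreover, $g_\xi(e,\omega)=1$ and
$$1/g_\xi=Q\,\overline{g_\xi},\qquad Q(t)=\exp\{\ell_t(0)\}f_t(\omega).$$
The function $Q$ is continuous and does not depend on $\xi$. Lemma 1, applied to $V+QV$, shows that the functions $g_\xi(\cdot,\omega)$ form a finite set $\mathcal G_\omega$.

*Step 3: finitely many directions.* Let $h$ be primitive. Choose a unit vector $\xi_0$ that is orthogonal to $h$ and to no lattice vector outside $\mathbb Zh$. Let irrational vectors $\xi$ tend to $\xi_0$, first with $\xi\cdot h>0$ and then with $\xi\cdot h<0$. By dominated convergence, $g_\xi(\cdot,\omega)$ has pointwise limits $g^+,g^-\in\mathcal G_\omega$, and
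$$g^-/g^+=\Psi_h(\cdot,h\cdot\omega),\qquad \Psi_h(t,u)=\exp\Big\{2i\sum_{k\ge1}\ell_t(kh)\sin ku\Big\}.$$
For fixed $\omega$, these ratios form a finite set of functions of $t$. By summability, they tend pointwise to one as $|h|\to\infty$. Hence all but finitely many are identically one.

Call $h$ active if $\ell_t(kh)\ne0$ for some $t$ and some $k\ge1$. For active $h$, the set
$$O_h=\{u:\Psi_h(t,u)\ne1\text{ for some }t\}$$
is open and $2\pi$-periodic. It is nonempty, because for some $t$ the sine series is continuous in $u$, vanishes at zero and is not identically zero. The open set $\{\omega:h\cdot\omega\in O_h\}$ thus comes within $\pi/|h|$ of every point.

If infinitely many $h$ were active, Baire's theorem would give an $\omega$ lying in infinitely many of these sets. That contradicts the finiteness just proved. So all the $\ell_t$ are supported on finitely many fixed lines. Grouping the Fourier series of $\ln f_t$ by lines gives the factorization. □

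### A.5. Proof of Theorem 4

Let $w$ be the right derivative of $\rho_t$ at $e$. It is even and nonzero, and $w(0)=0$. For distinct $x,y$ in a cluster $T$, let $W(T;x,y)$ be the sum of $\prod_iw(z_i-z_{i-1})$ over all orderings $(z_0,z_1,\dots)$ of $T$ that start at $x$ and end at $y$.

The next lemma uses a signed form of the path, clique and biclique alternative of Galvin et al. [4].

**Lemma 4.** *For each $j\ge1$, there are a cluster $T$ of $j+1$ sites and distinct $x,y\in T$ with $W(T;x,y)\ne0$.*

**Proof.** If $w$ has finite support, take $T=\{0,h,\dots,jh\}$ for a longest lag $h$ in the support. Exactly one ordering from $0$ to $jh$ contributes.

Otherwise, choose distinct, lexicographically positive $x_1,x_2,\dots$ in the support. By Ramsey's theorem, we may assume that $w(x_i-x_k)$ has constant sign $s_0\in\{0,\pm1\}$ for $i\ne k$. We may also assume, for $1\le l\le j$, that $w$ has constant sign $s_l$ on sums of $l$ distinct terms. Then $s_1\ne0$. At least one of three cases applies.

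- If $s_0\ne0$, take $T=\{x_1,\dots,x_{j+1}\}$. All orderings contribute with the same sign.
- If $s_l=0$ for $2\le l\le j$, take $T=\{0,x_1,x_1+x_2,\dots,x_1+\dots+x_j\}$. Exactly one ordering from the first site to the last contributes.
- If $s_0=0$ and $s_l\ne0$ for some $l\ge2$, let $v$ be a sum of $l-2$ distinct terms with indices above $j+1$. Let the $i$th site be $-x_i$ for odd $i$ and $v+x_i$ for even $i$, where $i\le j+1$. This ordering contributes, and every contributing ordering has sign $s_l^j$. □

*Upper bound.* For any even summable function on $\mathbb Z^d$, the operator norm of its matrix on $S$ is at most its $\ell^1$ norm. Near $e$, therefore, $\|\mathbf R_S^{-1}(t)\|\le2$, and the first $K$ derivatives of $\mathbf R_S^{-1}$ are bounded in operator norm uniformly in $S$. The Taylor polynomial of degree $K-1$ at $e$ uses $K$ matrices and gives $\Delta_K(S,\tau)\le C\tau^K$.

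*Lower bound.* Write $S=S_L$, $I_z=\mathbf 1(z\in S)$ and $t=e+\tau s$ with $s\in[0,1]$. Define $F_0(\mathbf M)=L^{-d}\operatorname{tr}\mathbf M$. For $1\le j\le K$, take $(T,x,y)$ from Lemma 4 and define
$$F_j(\mathbf M)=L^{-d}\sum_{z:\ z+x,\,z+y\in S}\chi(z)\,\mathbf M_{z+x,\,z+y},\qquad \chi(z)=\prod_{v\in T\setminus\{x,y\}}(I_{z+v}-p).$$
By the Cauchy–Schwarz inequality,
$$|F_j(\mathbf M)|\le|S|^{-1/2}\|\mathbf M\|_F\le\|\mathbf M\|,\qquad0\le j\le K.\tag{6}$$
With $\mathbf D=\mathbf R_S(t)-\mathbf I$, we have $\|\mathbf D\|\le C\tau$. Thus, uniformly in $S$ and $s$,
$$F_j(\mathbf R_S^{-1})=\sum_{k=0}^j(-1)^kF_j(\mathbf D^k)+O(\tau^{j+1}).$$

Let $j\ge1$. Expand $F_j(\mathbf D^k)$ as a sum over lattice walks $\gamma$ from $x$ to $y$ with $k$ nonzero steps. A walk contributes the product of $\rho_t$ over its steps, multiplied by
$$L^{-d}\sum_z\chi(z)\prod_{v\in\gamma}I_{z+v}.$$
This average is bounded by one and does not depend on $t$. Its terms have a finite range of dependence, and only $o(L^d)$ of them are affected by the boundary of the cube. It therefore converges in mean square to the expectation of an interior term.

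That expectation is zero if $\gamma$ misses a site of $T$, because an independent centered factor remains. A walk with at most $j$ steps visits all of $T$ only if it is an ordering of $T$. In that case the expectation is $p^2\{p(1-p)\}^{j-1}$.

The walk weights are absolutely summable, with sums bounded uniformly in $s$. Also $\rho_t(h)=\tau s\,w(h)+o(\tau)$ for $h\ne0$. Dominated convergence now gives
$$\big\|\tau^{-j}F_j\{\mathbf R_S^{-1}(e+\tau s)\}-\kappa_js^j\big\|_{L_2(ds)}\le\epsilon(\tau)+o_p(1),\tag{7}$$
where
$$\kappa_j=(-1)^jp^2\{p(1-p)\}^{j-1}W(T;x,y)\ne0 .$$
Here $\epsilon(\tau)\to0$ as $\tau\to0$, and $o_p(1)$ refers to $L\to\infty$ with $\tau$ fixed. Since $|S|/L^d\to p$ in probability, (7) also holds for $j=0$ with $\kappa_0=p$.

The $K+1$ functions $\kappa_js^j$ are linearly independent. Hence there is $c_0>0$ such that every subspace of $L_2[0,1]$ of dimension at most $K$ lies at distance at least $c_0$ from one of them. Applying $F_0,\dots,F_K$ to any $\sum_{k\le K}\alpha_k(t)\mathbf M_k$ of finite error produces functions in one such subspace. By (6) and (7), for $\tau\le1$,
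$$c_0\le\tau^{-K}\Delta_K(S,\tau)+\epsilon(\tau)+o_p(1).$$
Choose $\tau_1$ so that $\epsilon(\tau)\le c_0/4$ for $\tau\le\tau_1$. The lower bound follows with $c=c_0/2$. □
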